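\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\M}{\mathcal M}
\newcommand{\vc}{\operatorname{vc}}

\title{Optimal Anti-Amyloid Dosing in a Reaction-Diffusion Model\\ Is NP-Hard to Approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reaction-diffusion models have been proposed as a basis for personalized anti-amyloid therapy in Alzheimer's disease. Lee, Kao, Li, Dan, Wu and Hao minimize the cumulative amyloid burden in a Fisher--KPP equation plus a penalty $\alpha\int_0^T C^2$ on a spatially uniform dose $C(t)$. They show that the optimal dose is unique, and that an adjoint iteration finds it, once $\alpha$ exceeds a threshold that is exponential in the horizon $T$.

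We prove lower bounds that limit any extension of these results. Normalize the growth rate and the volume to one, let the initial concentration lie in $[0,1]$, and write $T$ in unary. For every fixed rational $\alpha>0$ and $\varepsilon>0$, it is NP-hard to find a dose whose cost is within $T^{1-\varepsilon}$ of the minimum. The exponent is sharp, because giving no drug is always within $T$ of the minimum. The result holds on an interval with piecewise constant diffusivity, and on planar polygons with constant diffusivity. If $\alpha$ grows like $T^a$ with $0\le a<1/2$, the same is true with $T^{1-2a-\varepsilon}$ in place of $T^{1-\varepsilon}$. In this range we also construct instances with $\exp(T^c)$ fixed points of the adjoint iteration, for some $c>0$, all of which are local minimizers with at least that excess cost.

Conversely, the iteration converges to the unique optimal dose whenever $\alpha>2T$. Our examples are worst-case instances with exponentially small features, and the range from $\alpha=T^{1/2}$ to $\alpha=2T$ remains open.
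\end{abstract}

\section{Introduction}

Antibodies against amyloid beta can lower the plaque burden in Alzheimer's disease, but they carry a risk of serious side effects \cite{vanDyck}. Choosing a dose is therefore an optimization problem. Lee et al.\ \cite{Lee} formulate it for a Fisher--KPP equation whose initial condition is a PET scan, building on work on chemotherapy for brain tumors \cite{YKM}. The control is a single function of time, and side effects are charged through a quadratic penalty with weight $\alpha$. For large $\alpha$ they prove that the objective is strictly convex and that their Linear Combination Adjoint Method is a contraction. Their threshold for $\alpha$ grows exponentially with the horizon $T$. Dose optimization on patient-specific models has since been developed further in \cite{Xu}.

There are reasons to hope that the restriction on $\alpha$ could be removed. The equation is scalar and order preserving, its growth rate is constant, and the burden is linear in the state. With linear growth the problem is convex for every $\alpha$, in line with the theory of positive and convex-monotone systems \cite{RB,Dhingra}. It is also convex for every $\alpha$ if logistic growth is kept and diffusion is dropped (see \S\ref{sec:prelim}). Even without convexity, one might expect a good dose to be computable efficiently.

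The negative results in the literature concern other problems. Pighin \cite{Pighin} and Christof and Hafemeyer \cite{CH} obtain multiple minimizers for tracking-type functionals by choosing the target state. Lamonaca, Mazari-Fouquer and Nadin \cite{LMN} find multiple solutions of a stationary mean field control system with logistic growth. Sufficient conditions for a unique global minimizer in semilinear elliptic control are given in \cite{ADH}. NP-hardness is known for many finite-dimensional control problems \cite{BT}, and for choosing a sequence of different antibiotics \cite{TY}. The dosing problem has no target to choose and only one drug, and we know of no published complexity lower bound for it.

In this paper we show that the dosing problem encodes minimum vertex cover. We normalize the growth rate and the volume to one and assume $0\le u_0\le1$. The results are as follows.
\begin{itemize}
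\item For every fixed rational $\alpha>0$ and $\varepsilon>0$, with $T$ in unary, it is NP-hard to find a dose within $T^{1-\varepsilon}$ of the optimal cost. The zero dose is always within $T$. For $\alpha$ of order $T^a$ with $a<1/2$, the hardness holds at accuracy $T^{1-2a-\varepsilon}$ (Theorem~\ref{thm:hard}).
\item In the same range of $\alpha$, and with no complexity assumption, there can be $\exp(T^c)$ local minimizers whose excess cost is at least $T^{1-2a-\varepsilon}$. Each is a fixed point of the method of \cite{Lee} (Theorem~\ref{thm:local}).
\item For $\alpha>2T$ the objective is strongly convex and the method converges (Theorem~\ref{thm:upper}).
\end{itemize}
The first two results hold both on an interval with variable diffusivity and on planar polygons with constant diffusivity. Thus the worst-case threshold for uniqueness of local minimizers lies between $T^{1/2-o(1)}$ and $2T$. The examples have features of size exponentially small in a power of $T$, and we make no claim about typical scans.

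The construction rests on two effects. A narrowing channel carries a small amount of amyloid with an almost deterministic delay. Logistic saturation then acts as a gate, which tests whether the cumulative dose at a prescribed time is below a prescribed level. Several tools are borrowed. The channel is a reversible version of the classical chain of compartments that approximates a delay \cite{MacDonald}. Barriers made from exponential solutions of the linearized equation are standard for KPP equations \cite{NRRZ}, as is division of the logistic equation by its solution \cite{Lou}. The passage to polygons is a quantitative thin-domain limit in the spirit of \cite{HR}.

In \S\ref{sec:problem} we state the model and collect general estimates. In \S\ref{sec:construction} we build an instance from a graph and analyze its gates. The lower bounds are proved in \S\ref{sec:hard}, and the convergence theorem in \S\ref{sec:conv}. The appendix contains the proofs of four technical lemmas.

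\section{Problem Formulation}\label{sec:problem}

Let $\Omega$ be a bounded Lipschitz domain, and let $D\in L^\infty(\Omega)$ be bounded below by a positive constant. Let $u_0\in H^1(\Omega)$ with $0\le u_0\le1$. Write $\LL u=\nabla\cdot(D\nabla u)$. The model of \cite{Lee} is
\begin{equation}\label{eq:model}
\begin{cases}
u_t-\LL u=\rho(1-u)u-C(t)u &\text{in }\Omega\times(0,T),\\
\partial_{\mathbf n}u=0 &\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 &\text{in }\Omega,
\end{cases}
\end{equation}
understood in the weak sense. The objective is
\begin{equation}\label{eq:objective}
\J(C)=\B(C)+\alpha\int_0^TC^2\,dt,\qquad \B(C)=\int_0^T\!\!\int_\Omega u\,dx\,dt .
\end{equation}
A change of units replaces $(\rho,|\Omega|,T,\alpha)$ by $(1,1,\rho T,\alpha\rho^2/|\Omega|)$, so we assume $\rho=|\Omega|=1$ from now on.

A \emph{dose} is a non-negative $C\in L^2(0,T)$, and its \emph{excess cost} is $\J(C)-\min\J$. Local minimizers are taken with respect to the $L^2$ norm. We show below that they are bounded, so they are also local minimizers in the $L^\infty$ setting of \cite{Lee}.

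\begin{definition}[Classes of Instances]\label{def:classes}
In an \emph{interval instance}, $\Omega=(0,1)$, $D$ is piecewise constant, and $u_0$ is continuous and piecewise linear. In a \emph{polygon instance}, $\Omega\subset\mathbb R^2$ is a polygon of area one with sides parallel to the axes, $D\ge1$ is constant, and $u_0$ is a continuous piecewise linear function of the first coordinate. In both classes $T$ is an integer written in unary, and all other data are rational numbers written in binary.
\end{definition}

Writing $T$ in unary allows an algorithm to spend time polynomial in the horizon, so it only strengthens a hardness result.

\subsection{Preliminaries and Notation}\label{sec:prelim}

For a dose $C$, put
\[
Y(t)=t-\int_0^tC\,ds,\qquad I(t)=\int_0^te^{Y}ds,\qquad z=e^{-Y}u .
\]
Then
\begin{equation}\label{eq:z}
z_t-\LL z=-e^Yz^2=-uz,\qquad z(\cdot,0)=u_0,
\end{equation}
with the no-flux condition. Comparison with spatially constant solutions gives
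\begin{equation}\label{eq:basic}
0\le u\le1,\qquad e^{-t}\inf u_0\le z\le\min\Big\{e^{-Y(t)},\frac1{1+I(t)}\Big\}.
\end{equation}
The solution of \eqref{eq:z} depends smoothly on $Y\in C[0,T]$, and the map $C\mapsto Y$ is compact. Hence $\B$ is smooth and weakly continuous, and $\J$ attains its minimum on every non-empty closed convex set of doses.

If diffusion is dropped, then $z=u_0/(1+u_0I)$ and $\B=\int_\Omega\log(1+u_0I(T))\,dx$. This is convex in $C$ by H\"older's inequality.

Let $P_C=-\nabla\B(C)\in L^2(0,T)$. In terms of the adjoint state $w$ of \cite{Lee}, we have $P_C(t)=-\int_\Omega uw\,dx$. The Linear Combination Adjoint Method is the iteration
\begin{equation}\label{eq:iteration}
C_{i+1}=\beta C_i+(1-\beta)\frac{P_{C_i}}{2\alpha},\qquad 0\le\beta<1 .
\end{equation}

\begin{lemma}[Sensitivity Bounds]\label{lem:sens}
For all doses $C,\tilde C$ and $p\in\{2,\infty\}$,
\[
0\le P_C\le2,\qquad \|P_C-P_{\tilde C}\|_{L^p}\le4T\|C-\tilde C\|_{L^p}.
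\]
\end{lemma}

The proof is in Appendix~\ref{app:sens}. A local minimizer satisfies $2\alpha C=\max\{P_C,0\}=P_C$. It is therefore bounded by $1/\alpha$ and is a fixed point of \eqref{eq:iteration}. Moreover, $\B(0)\le T$ and $\B(C)\ge\B(0)-2\int_0^TC$, so
\begin{equation}\label{eq:zero}
\J(0)-\min\J\le T\min\{1,1/\alpha\}.
\end{equation}

\begin{lemma}[Logarithmic Lower Bound]\label{lem:log}
Let $z$ solve \eqref{eq:z} with the no-flux condition on a domain $\Omega'$ of any finite volume, and assume $\inf u_0>0$. Then, for every $t_0\in[0,T]$,
\[
\int_0^T\!\!\int_{\Omega'}u\,dx\,dt\ \ge\ |\Omega'|\,Y(T)+\int_{\Omega'}\log z(x,t_0)\,dx .
\]
\end{lemma}

\begin{proof}
Testing \eqref{eq:z} with $1/z$ gives $\frac d{dt}\int\log z=\int D|\nabla\log z|^2-\int u\ge-\int u$. Integrate over $(t_0,T)$ and use $\log z(\cdot,T)\le-Y(T)$.
\end{proof}

\section{Construction of the Instances}\label{sec:construction}

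Let $G$ be a graph on $\{1,\dots,n\}$, and let $\vc(G)$ be the size of its smallest vertex cover. Let $\alpha$ be rational, let $T$ be an integer, and put $A=\lceil\alpha\rceil$. In this section and in Lemma~\ref{lem:cost} we assume that
\begin{equation}\label{eq:standing}
n\ \text{is sufficiently large},\qquad \alpha\ge1/n,\qquad T\ge A^2n^{75}\log T>0 .
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and are uniform in everything else. We make no attempt to optimize the powers of $n$.

\subsection{Parameters and Checkpoints}

Define a reference dose $\bar C$ and two related constants by
\[
\bar C=\min\Big\{1,\frac1{2\alpha}\Big\},\qquad \gamma=1-\bar C,\qquad \kappa=2\alpha\bar C=\min\{2\alpha,1\}.
\]
Note that $\kappa=1$ whenever $\gamma>0$. We use the integers
\[
\lambda=\Big\lfloor\frac T{A^2n^{64}}\Big\rfloor,\quad \nu=n^3\lambda,\quad \tau=An^{12}\lambda,\quad d=9\lceil\sqrt A\,\rceil^2n^{14},\quad \Lambda=A^2n^{28}\lambda .
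\]
Here $\tau$ is the unit of time, $\nu$ is the unit of cumulative dose, and $\lambda$ is the tolerance for both. The unit of cost is $g=\alpha\nu^2/\tau=(\alpha/A)\lambda n^{-6}$. Since $1/n\le\alpha/A\le\kappa$, we have
\begin{equation}\label{eq:g}
n^3\log T\le\frac T{A^2n^{72}}\le g\le\frac{\kappa\lambda}{n^6}.
\end{equation}
In particular $\log T=o(\lambda)$.

We describe a dose by its \emph{deficit} $y$ and its rescaled deficit $\eta$:
\[
y(t)=\int_0^t(\bar C-C)\,ds,\qquad \eta(s)=\frac{y(\tau s)}\nu\quad(0\le s\le T/\tau).
\]
Thus $Y(t)=\gamma t+y(t)$. Put $c_k=k(4n-k)$ for $0\le k\le2n$. The dose \emph{passes checkpoint} $k\in\{1,\dots,2n\}$ if
\begin{equation}\label{eq:pass}
\max_{0\le t\le k\tau}y(t)\ge\nu c_k-22\lambda,\qquad\text{that is,}\qquad \max_{[0,k]}\eta\ge c_k-22n^{-3}.
\end{equation}
The odd checkpoint $2i-1$ represents vertex $i$, and the even checkpoints will be compulsory. Accordingly, let
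\[
\mathcal E=\big\{\{2i\}:1\le i\le n\big\}\cup\big\{\{2i-1,2j-1\}:ij\text{ is an edge of }G\big\},\qquad m=|\mathcal E|\le n^2 .
\]

For each checkpoint $k$, choose an integer power of two $\sigma_k$ with
\begin{equation}\label{eq:sigma}
1\le\sigma_k\exp(\gamma k\tau+\nu c_k-20\lambda)\le4 .
\end{equation}
Put $\sigma_*=2^{-\Lambda}$ and $\mu=2^{-6\lambda}\sigma_*$. Then $\frac12\ge\sigma_1\ge\dots\ge\sigma_{2n}\ge\sigma_*$.

\subsection{The Diffusivity and the Initial Condition}

Divide $(0,1)$ into $m$ cells $\Omega_e$ of length $1/m$, one for each $e\in\mathcal E$. Write $e=\{k_1<\dots<k_q\}$ with $q\in\{1,2\}$, and put $k_0=0$. From left to right, the cell consists of a wall, horns $1,\dots,q$, a reservoir $R_e$, and another wall.
\begin{itemize}
\item Each \emph{wall} has length $\delta=16^{-T}$, and $D=\delta^2$ on it.
\item \emph{Horn} $j$ has length $\ell_j$, where
\[
N_j=\tfrac83\,d\,(k_j-k_{j-1})\tau,\qquad \ell_j=\frac{\sigma_*}{\sigma_{k_j}}\,2^{N_j+\dots+N_q},\qquad b_j=2^{-N_j}\ell_j .
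\]
Let $r$ be the distance to the right end of the horn. On the \emph{neck} $0<r<b_j$ we put $D=d\,b_j^2$. On the \emph{shell} $2^{i-1}b_j<r<2^ib_j$ we put $D=d\,4^ib_j^2$, for $1\le i\le N_j$. Thus $D\ge dr^2$ on the whole horn.
\item The \emph{reservoir} takes up the remaining length, and $D=1$ on it.
\end{itemize}
We have $N_1+\dots+N_q\le192A^2n^{27}\lambda$ and $\log(1/\sigma_k)=O(An^{13}\lambda)$. Hence $2^{-\Lambda}\le b_j\le\ell_j\le2^{-\Lambda/2}$, and consequently
\begin{equation}\label{eq:sizes}
|\Omega_e\setminus R_e|\le4T^{-2},\qquad D\ge2^{-T}\ \text{ outside the walls}.
\end{equation}

Let $x_0$ be the left end of the first horn. For $x\ge x_0$ in the cell, define the \emph{arrival time} $h(x)$ by $h(x_0)=0$, with $h'=r/D$ on the shells and $h'=0$ elsewhere. Each shell contributes $3/(8d)$. So $h=k_j\tau$ on neck $j$, and $h=k_q\tau$ on the reservoir. Because $8d/3$ is an integer, every integer in $[0,k_q\tau]$ is the value of $h$ at an endpoint of a shell.

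On $\Omega_e$ we put $u_0=\mu+\sigma_{k_1}\chi$. Here $\chi$ is the trapezoidal function that equals $1$ where $\lambda\le h\le5\lambda$, and vanishes for $x\le x_0$ and where $h\ge6\lambda$. Its support lies in the shells of the first horn. This defines an interval instance with $\mu\le u_0\le1$, computable in time polynomial in $T$ and the bit length of $\alpha$.

Let $\bar\B$ and $\bar\J$ be the burden and the objective obtained by solving \eqref{eq:model} on each cell separately, with no-flux conditions at both ends of the cell. The next two lemmas allow us to work with $\bar\J$. They are proved in Appendices~\ref{app:wall} and~\ref{app:thin}.

\begin{lemma}[Insulation of the Cells]\label{lem:wall}
The interval instance satisfies $|\J(C)-\bar\J(C)|\le1$ for every dose $C$.
\end{lemma}

\begin{lemma}[Planar Realization]\label{lem:thin}
From the interval instance one can compute, in polynomial time, a polygon instance with the same $\alpha$ and $T$ that satisfies $|\J(C)-\bar\J(C)|\le2$ for every dose $C$.
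\end{lemma}

\subsection{Propagation Through a Cell}

Fix a cell, and let $u,z$ denote the solutions on the insulated cell. For $\theta>0$, let $\Phi_\theta$ solve $\LL\Phi_\theta=\theta\Phi_\theta$ on the cell, with zero flux at its right end and $\Phi_\theta(x_0)=\sigma_{k_1}$. This function is positive and decreasing, and $e^{\theta t}\Phi_\theta$ solves $z_t=\LL z$. The following lemma says that horn $j$ acts as a pure delay at amplitude $\sigma_{k_j}$. It is proved in Appendix~\ref{app:profile}.

\begin{lemma}[Exponential Solutions]\label{lem:profile}
For $\theta\in[1/T,2]$,
\begin{equation}\label{eq:profile}
\log\Phi_\theta=-\theta h+o(\lambda)+
\begin{cases}
\log\sigma_{k_j}&\text{on the closed shells of horn }j,\\
\log\sigma_*&\text{on the reservoir and the right wall.}
\end{cases}
\end{equation}
Moreover, at every $x\ge x_0$, including the necks,
\begin{equation}\label{eq:ratio}
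\log(\Phi_\theta/\Phi_1)=-(\theta-1)h+o(\lambda).
\end{equation}
\end{lemma}

We can now show that the amyloid placed in the first horn floods the reservoir unless one of the checkpoints in $e$ is passed.

\begin{lemma}[Gates]\label{lem:gate}
\leavevmode
\begin{enumerate}
\item[(a)] If the dose passes no checkpoint in $e$, then $z\ge e^\lambda\mu$ on $R_e$ at the time $t_e=k_q\tau-3\lambda$.
\item[(b)] If $Y$ is non-decreasing and $y(k\tau)=\nu c_k$ for some $k\in e$, then $z\le2\mu$ on $R_e\times[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\ge0$, the function $\mu+Me^{\theta t}\Phi_\theta$ is a supersolution of \eqref{eq:z}. Indeed, its outward flux is zero at the right end of the cell and non-negative at the left end. By \eqref{eq:profile}, it lies above $u_0$ at $t=0$ if $\theta=1/T$ and $M$ is a suitable number $e^{o(\lambda)}$, or if $\theta=1$ and $M=e^{7\lambda}$. Since $\Phi_{1/T}$ is decreasing, we obtain
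\begin{align}
z&\le\sigma_{k_j}e^{\lambda}&&\text{on horn $j$ and everywhere to its right},\label{eq:up1}\\
z&\le\mu+e^{7\lambda+t}\Phi_1&&\text{on the whole cell}.\label{eq:up2}
\end{align}

(a) Put $Z_\theta=e^{\theta(t+3\lambda)}\Phi_\theta$ and $\xi=t+3\lambda-h(x)$. For $x\ge x_0$ define
\[
\underline z=e^{-2\lambda}\big(Z_1-e^{-\lambda}Z_2-e^{-\lambda}Z_{1/T}\big).
\]
This function solves $\underline z_t=\LL\underline z$ with zero flux at the right end. By \eqref{eq:ratio} we have $\log(Z_\theta/Z_1)=(\theta-1)\xi+o(\lambda)$. Hence
\begin{equation}\label{eq:tube}
\underline z>0\quad\Longrightarrow\quad|\xi|\le\lambda+o(\lambda)<2\lambda .
\end{equation}
This has three consequences.

First, $\underline z\le0$ at $x_0$ for all $t\ge0$, because $\xi\ge3\lambda$ there.

Second, at $t=0$ the function $\underline z$ can be positive only where $\lambda<h<5\lambda$. At such a point, \eqref{eq:profile} and \eqref{eq:tube} give $\underline z\le e^{-2\lambda}Z_1\le\sigma_{k_1}e^{-\lambda+o(\lambda)}\le u_0$.

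Third, suppose $\underline z(x,t)>0$. Let $j$ be the index of the horn containing $x$, with $j=q$ if $x$ lies beyond the last horn. Then $t<h(x)\le k_j\tau$. Checkpoint $k_j$ is not passed, so \eqref{eq:pass}, \eqref{eq:up1} and \eqref{eq:sigma} give
\[
u(x,t)=e^{\gamma t+y(t)}z\le\exp(\gamma k_j\tau+\nu c_{k_j}-22\lambda)\,\sigma_{k_j}e^\lambda\le4e^{-\lambda}\le1/T .
\]

Now put $\zeta=e^{-t/T}\underline z-z$. On the set $\{\zeta>0\}$ we have $\underline z>0$, and therefore
\[
\zeta_t-\LL\zeta=-T^{-1}e^{-t/T}\underline z+uz\le-\zeta/T\le0 .
\]
Also $\zeta\le0$ at $x=x_0$ and at $t=0$. Testing with $\zeta_+$ yields $\zeta\le0$.

On $R_e$ at time $t_e$ we have $\xi=0$, so $\underline z\ge\sigma_*e^{-2\lambda-o(\lambda)}$ there. It follows that $z\ge\sigma_*e^{-3\lambda}\ge e^\lambda\mu$.

(b) Let $k=k_j$, and let $x_j$ be the left end of neck $j$. For $t\le k\tau-14\lambda$, the bounds \eqref{eq:up2} and \eqref{eq:profile} give $z(x_j,t)\le\mu+\sigma_ke^{-6\lambda}$. For later times we use $0\le Y'\le1$, together with \eqref{eq:basic} and \eqref{eq:sigma}:
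\[
z(x_j,t)\le e^{-Y(t)}\le\exp(14\lambda-\gamma k\tau-\nu c_k)\le\sigma_ke^{-6\lambda}.
\]
To the right of $x_j$ we have $u_0=\mu$. Comparison on that subinterval gives
\[
z(x,t)\le\mu+\sigma_ke^{-6\lambda}e^{t/T}\,\frac{\Phi_{1/T}(x)}{\Phi_{1/T}(x_j)} .
\]
By \eqref{eq:profile}, the last term is at most $\sigma_*e^{-6\lambda+o(\lambda)}$ on $R_e$. This is less than $\mu=2^{-6\lambda}\sigma_*$.
\end{proof}

\section{Hardness and Non-uniqueness of the Optimal Solution}\label{sec:hard}

For $S\subseteq\{1,\dots,n\}$, put $K_S=\{2,4,\dots,2n\}\cup\{2i-1:i\in S\}$. Let $\eta_S$ be the piecewise linear function that interpolates the points $(k,c_k)$ for $k\in\{0\}\cup K_S$ and is constant after $s=2n$. It is concave and non-decreasing, with slope at most $4n$.

On $[2i-2,2i]$ the function $\eta_S$ has the single slope $4n-4i+2$ if $i\notin S$. If $i\in S$, it has two slopes, which differ from this value by $+1$ and $-1$. Write $\|\cdot\|$ for the norm of $L^2(0,T/\tau)$, and put $E_0=\|\eta_\emptyset'\|^2\le32n^3$. Then
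\begin{equation}\label{eq:energy}
\|\eta_S'\|^2=E_0+2|S|,\qquad \eta_S(2i-1)=c_{2i-1}-1+\mathbf 1_S(i).
\end{equation}

Define the explicit number
\[
J_*=(\alpha\bar C^2+\kappa\gamma)T+\kappa\log\mu+gE_0 .
\]
Expanding $\alpha\int_0^T(\bar C-y')^2dt$ gives, for every dose,
\begin{equation}\label{eq:identity}
\bar\J(C)-J_*=\Big[\bar\B(C)-\kappa\big(Y(T)+\log\mu\big)\Big]+g\big(\|\eta'\|^2-E_0\big).
\end{equation}
The gates control the first term, and the second term counts the vertices used. Let $S(C)$ be the set of all $i$ such that $C$ passes checkpoint $2i-1$.

\begin{lemma}[Cost of a Dose]\label{lem:cost}
Assume \eqref{eq:standing}. The following statements hold for both the interval instance and the polygon instance.
\begin{enumerate}
\item[(a)] If $\J(C)\le J_*+(2n+1)g$, then $S=S(C)$ is a vertex cover of $G$, and
\[
\J(C)\ge J_*+g\Big(2|S|+\tfrac12\|\eta'-\eta_S'\|^2-O(n^{-2})\Big).
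\]
\item[(b)] For every vertex cover $S$ there is a dose $C_S$ with $\eta=\eta_S$ on $[0,2n]$ and
\[
\J(C_S)\le J_*+g\big(2|S|+O(n^{-2})\big).
\]
\end{enumerate}
In particular, $\min\J=J_*+g\big(2\vc(G)+O(n^{-2})\big)$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:wall} and~\ref{lem:thin} and by \eqref{eq:g}, we have $|\J-\bar\J|\le2=O(gn^{-3})$. It therefore suffices to estimate $\bar\J$.

(a) Apply Lemma~\ref{lem:log} on each cell with $t_0=0$. Since $0<\kappa\le1$ and $\bar\B\ge0$, we get
\[
\bar\B\ge\kappa\bar\B\ge\kappa\big(Y(T)+\log\mu\big).
\]
So the bracket in \eqref{eq:identity} is non-negative.

Suppose that some $e\in\mathcal E$ contains no passed checkpoint. On that cell we use $t_0=t_e$ instead. Lemma~\ref{lem:gate}(a), the bound $z\ge\mu e^{-T}$ and \eqref{eq:sizes} give
\[
\int_{\Omega_e}\log z(x,t_e)\,dx\ge\frac{\log\mu}m+\lambda|R_e|-\frac4T\ge\frac{\log\mu}m+\frac\lambda{2m}.
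\]
The bracket in \eqref{eq:identity} is then at least $\kappa\lambda/(2m)\ge gn^4/2$. Hence $\bar\J(C)\ge J_*+g(n^4/2-32n^3)$, which contradicts the hypothesis.

So every $e\in\mathcal E$ contains a passed checkpoint. This means that $S$ is a vertex cover and that every checkpoint in $K_S$ is passed.

Let $\hat\eta(s)=\max_{[0,s]}\eta$. Almost everywhere $\hat\eta'$ equals either $0$ or $\eta'$, so $\|\eta'\|^2=\|\hat\eta'\|^2+\|\eta'-\hat\eta'\|^2$. Let $v_k\ge0$ be the drop in the slope of $\eta_S$ at $k\in K_S$. These drops sum to at most $4n$. Integration by parts and \eqref{eq:pass} give
\[
\int\eta_S'\,(\hat\eta'-\eta_S')\,ds=\sum_{k\in K_S}v_k\big(\hat\eta(k)-c_k\big)\ge-88n^{-2}.
\]
Therefore
\begin{align*}
\|\eta'\|^2&\ge\|\eta_S'\|^2+\|\hat\eta'-\eta_S'\|^2+\|\eta'-\hat\eta'\|^2-176n^{-2}\\
&\ge E_0+2|S|+\tfrac12\|\eta'-\eta_S'\|^2-176n^{-2}.
\end{align*}
Inserting this in \eqref{eq:identity} proves (a).

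(b) Put $y(t)=\nu\eta_S(t/\tau)$ for $t\le2n\tau$. On $[2n\tau,T]$, let $y$ increase linearly by the total amount
\[
\Delta=\big(\log(1/\mu)-\gamma T-\nu c_{2n}\big)_+ .
\]
Note that $\nu c_{2n}<\log(1/\mu)\le\Lambda$ and $2n\tau\le T/2$.

If $\alpha>1$, then $\gamma T\ge T/2\ge\Lambda$, so $\Delta=0$. If $\alpha\le1$, then $A=1$. The last segment then has slope at most $2\Lambda/T\le\frac12\le\bar C$, and it contributes at most $2\alpha\Lambda^2/T\le2gn^{-2}$ to $g\|\eta'\|^2$. On $[0,2n\tau]$ we have $0\le y'\le4n\nu/\tau\le1/(2A)\le\bar C$. Thus $C_S=\bar C-y'$ is a dose, $Y$ is non-decreasing, and
\[
\|\eta'\|^2\le E_0+2|S|+2n^{-2}.
\]

Put $Q=Y(T)+\log\mu$, so that $Q\ge0$. If $Q>0$, then $\Delta=0$, which forces $\gamma>0$ and hence $\kappa=1$. So $Q=\kappa Q$ in all cases.

Every $e\in\mathcal E$ meets $K_S$, so Lemma~\ref{lem:gate}(b) applies in every cell. Together with \eqref{eq:basic} and $I(T)\le Te^{Y(T)}$, it gives at each point of a reservoir
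\[
\int_0^Tu\,dt=\int_0^Tz\,dI\le\int_0^{I(T)}\min\Big\{2\mu,\frac1s\Big\}\,ds\le1+\log(2T)+Q .
\]
By \eqref{eq:sizes}, the rest of the domain contributes at most $4m/T\le1$ to $\bar\B$. The bracket in \eqref{eq:identity} is thus at most $2+\log(2T)=O(gn^{-3})$, and (b) follows.

The formula for $\min\J$ follows from (a) and (b), since $\vc(G)\le n$.
\end{proof}

We now state the main theorem. The choice $a=0$ gives an arbitrary fixed rational penalty.

\begin{theorem}[Hardness of Approximation]\label{thm:hard}
Fix rational numbers $\alpha_*>0$, $0\le a<1/2$ and $\varepsilon>0$. Consider instances with $\alpha=\alpha_*\lceil T^a\rceil$. Each of the following tasks is NP-hard, both for interval instances and for polygon instances:
\begin{enumerate}
\item[(i)] to compute a number within $T^{1-2a-\varepsilon}$ of $\min\J$;
\item[(ii)] to compute a dose, given as a step function with rational breakpoints and values, whose excess cost is at most $T^{1-2a-\varepsilon}$.
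\end{enumerate}
\end{theorem}

\begin{proof}
Computing $\vc(G)$ is NP-hard \cite{Karp}. By adding isolated vertices we may assume that $n$ exceeds any given constant. Fix an integer $p$ with $p\min\{\varepsilon,1-2a\}\ge76$, and take $T=n^p$. Since $A\le2(\alpha_*+1)T^a$, the conditions \eqref{eq:standing} hold for large $n$. By \eqref{eq:g},
\[
g\ge\frac{T^{1-2a}}{4(\alpha_*+1)^2n^{72}}\ge10\,T^{1-2a-\varepsilon}.
\]
Both instances of \S\ref{sec:construction} are computed from $G$ in polynomial time. So are $g$ and an approximation of $J_*$ with error at most $1$.

A solution of task (i) determines $2\vc(G)$ up to an error $\frac1{10}+o(1)$, by Lemma~\ref{lem:cost}. It therefore determines $\vc(G)$.

Let $C$ be a solution of task (ii). Then $\J(C)\le J_*+g\big(2\vc(G)+\frac1{10}+o(1)\big)$. By Lemma~\ref{lem:cost}(a), the set $S=S(C)$ is a minimum vertex cover and $\|\eta'-\eta_S'\|\le\frac12$. For each vertex $i$, compute
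\[
\frac1\nu\left(\int_{(2i-1)\tau}^{2i\tau}C\,dt-\int_{(2i-2)\tau}^{(2i-1)\tau}C\,dt\right)=\int_{2i-2}^{2i-1}\eta'\,ds-\int_{2i-1}^{2i}\eta'\,ds .
\]
With $\eta_S$ in place of $\eta$, the right side equals $2\cdot\mathbf 1_S(i)$. By the Cauchy--Schwarz inequality, the computed number differs from this value by at most $\sqrt2/2<1$. So $i\in S$ exactly when the computed number exceeds $1$, and $S$ is recovered in polynomial time.
\end{proof}

For fixed $\alpha$, the bound \eqref{eq:zero} shows that the exponent in Theorem~\ref{thm:hard} is sharp. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves on the worst-case guarantee of the zero dose by any power of $T$.

The next theorem needs no complexity assumption.

\begin{theorem}[Many Poor Local Minimizers]\label{thm:local}
Fix rational numbers $\alpha_*>0$, $0\le a<1/2$ and $0<\varepsilon<1-2a$. For every sufficiently large integer $T$ there are an interval instance and a polygon instance, with $\alpha=\alpha_*\lceil T^a\rceil$, in each of which $\J$ has at least $\exp(T^{\varepsilon/80})$ distinct local minimizers with excess cost at least $T^{1-2a-\varepsilon}$. All of them are fixed points of \eqref{eq:iteration}, for every $\beta$.
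\end{theorem}

\begin{proof}
We first show that, under \eqref{eq:standing}, every inclusion-minimal vertex cover $S$ of $G$ yields a local minimizer. Let $C$ minimize $\J$ over the closed convex set
\[
\mathcal K_S=\Big\{\text{doses with }\max_{[0,2n]}|\eta-\eta_S|\le\tfrac14\Big\}.
\]
Since $C_S\in\mathcal K_S$, we have $\J(C)\le J_*+g(2|S|+O(n^{-2}))$. By Lemma~\ref{lem:cost}(a), $S(C)$ is a vertex cover.

If $i\notin S$, then \eqref{eq:energy} and the monotonicity of $\eta_S$ give $\max_{[0,2i-1]}\eta\le c_{2i-1}-\frac34$. So $i\notin S(C)$. Thus $S(C)\subseteq S$, and minimality gives $S(C)=S$. Lemma~\ref{lem:cost}(a) now yields
\[
\|\eta'-\eta_S'\|=O(n^{-1}),\qquad \J(C)=J_*+g\big(2|S|+O(n^{-2})\big).
\]
In particular $\max_{[0,2n]}|\eta-\eta_S|=O(n^{-1/2})<\frac14$. Every dose close to $C$ in $L^2$ therefore belongs to $\mathcal K_S$, and $C$ is a local minimizer. By \eqref{eq:energy}, the sets $\mathcal K_S$ for different $S$ are disjoint.

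Now take $n=3\lfloor T^{\varepsilon/76}/3\rfloor$, and let $G$ be a disjoint union of $n/3$ paths on three vertices. For large $T$ the conditions \eqref{eq:standing} hold, and $g\ge T^{1-2a-\varepsilon}$ by \eqref{eq:g}. A minimal cover contains either the middle vertex or both ends of each path. There are $2^{n/3}$ such covers, and all but one have more than $\vc(G)$ vertices. This gives $2^{n/3}-1\ge\exp(T^{\varepsilon/80})$ local minimizers with excess cost at least $(2-o(1))g$. They are fixed points of \eqref{eq:iteration} by the remark after Lemma~\ref{lem:sens}.
\end{proof}

\noindent\textbf{Remark.} The threshold in \cite{Lee} may depend on $T$, $|\Omega|$, $\rho$, $\|u_0\|_{L^\infty}$, the dimension, a lower bound for $D$, and an upper bound for the dose. In our polygon instances all of these except $T$ obey fixed bounds. Any threshold of this kind that guarantees a unique local minimizer on Lipschitz domains must therefore be at least $T^{1/2-o(1)}$. The domains in \cite{Lee} are assumed smooth, whereas our polygons have corners.

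\section{Convergence of the Linear Combination Adjoint Method}\label{sec:conv}

Theorem~\ref{thm:local} cannot be extended beyond linear growth of $\alpha$.

\begin{theorem}[A Linear Threshold]\label{thm:upper}
Let $\Omega$, $D$ and $u_0$ be as in \S\ref{sec:problem}, with $\rho=|\Omega|=1$ and $0\le u_0\le1$. If $\alpha>2T$, then $\J$ is strongly convex on the set of all doses and has a unique minimizer $C^*$. For every $\beta\in[0,1)$ and every bounded initial dose $C_0$, the iteration \eqref{eq:iteration} satisfies
\[
\|C_i-C^*\|_{L^\infty}\le\Big(\beta+(1-\beta)\frac{2T}\alpha\Big)^i\|C_0-C^*\|_{L^\infty}.
\]
\end{theorem}

\begin{proof}
We have $\nabla\J(C)=2\alpha C-P_C$. Lemma~\ref{lem:sens} with $p=2$ gives
\[
\big\langle\nabla\J(C)-\nabla\J(\tilde C),\,C-\tilde C\big\rangle\ge(2\alpha-4T)\|C-\tilde C\|_{L^2}^2,
\]
which is strong convexity. The minimizer is bounded and is a fixed point of \eqref{eq:iteration}. The iteration maps doses to doses, and Lemma~\ref{lem:sens} with $p=\infty$ gives the stated contraction factor.
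\end{proof}

In the original units the condition reads $\alpha>2|\Omega|T/\rho$.

\section{Conclusion}

Logistic growth and diffusion each lead to a convex dosing problem on their own. Together they can encode vertex cover, with one spatial dimension and one scalar control. For a fixed penalty, the worst-case excess cost that can be guaranteed in polynomial time is $T^{1-o(1)}$ unless $\mathrm P=\mathrm{NP}$. So the uniqueness and convergence theory of \cite{Lee} cannot be extended to all penalties, and a change of algorithm does not remove the obstruction. The exponential threshold can nevertheless be lowered to a linear one.

We have not determined the exact growth of the threshold, which lies between $T^{1/2-o(1)}$ and $2T$. Our construction stops at the exponent $1/2$ for a definite reason. Fixing a delay $\tau$ to within $\lambda$ takes about $\tau^2/\lambda$ shells, and each shell halves the amount of amyloid delivered. The reservoir must recover this loss before time $T$, while the penalty forces $\tau\gtrsim\alpha\lambda$. It is also open whether hardness persists when the contrast of $D$ is bounded and the geometry is regular, as one would expect for a cortical surface. Our results show that a general guarantee for moderate $\alpha$ needs some additional hypothesis on the data.

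\appendix
\section{Proofs of the Lemmas}

\subsection{Sensitivity Bounds}\label{app:sens}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $\M=\partial_t-\LL-(1-C-2u)$, with the no-flux condition. Then $\M u=u^2$. For $s\in[0,T]$, let $\psi_s$ solve $\M\psi_s=0$ for $t>s$, with $\psi_s(s)=u(s)$. For $s\le s'$, let $\phi$ solve $\M\phi=2\psi_s\psi_{s'}$ for $t>s'$, with $\phi(s')=0$.

The first and second variations of $u$ in directions $f_1,f_2$ satisfy
\[
\M\dot u_i=-f_iu,\qquad \M\ddot u=-f_1\dot u_2-f_2\dot u_1-2\dot u_1\dot u_2,
\]
with zero initial data. By Duhamel's formula, $P_C(s)=\int_s^T\!\int_\Omega\psi_s$, and the Hessian of $\B$ is the integral operator with symmetric kernel
\[
k(s,s')=\int_{s'}^T\!\!\int_\Omega(\psi_s-\phi)\,dx\,dt\qquad(s\le s').
\]
The comparison principle gives, for $t\ge s'$,
\[
0\le\psi_s\le\psi_{s'}\le u,\qquad \phi\ge0,\qquad \psi_{s'}+\tfrac12\phi\le u .
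\]
The last inequality holds because $\M(\psi_{s'}+\frac12\phi)=\psi_s\psi_{s'}\le u^2$.

Let $U'=(1-C-U)U$ with $U(s')=1$, so that $u\le U$ for $t\ge s'$. Suppose that $0\le X\le u$ and $\M X=F$. A direct computation gives
\[
\frac d{dt}\int_\Omega\frac{2u-X}U\,dx=\int_\Omega\Big[X+2\Big(1-\frac uU\Big)(u-X)-\frac FU\Big]dx\ge\int_\Omega\Big(X-\frac FU\Big)dx .
\]
The integral being differentiated lies in $[0,2]$. Hence $\int_{s'}^T\!\int_\Omega(X-F/U)\le2$.

Taking $X=\psi_{s'}$ gives $0\le P_C\le2$. Taking $X=\psi_{s'}+\frac12\phi$, for which $F/U\le\psi_{s'}$, gives $\int_{s'}^T\!\int_\Omega\phi\le4$. Therefore $-4\le k\le2$, and the Hessian has norm at most $4T$ on both $L^2$ and $L^\infty$. Integrating along the segment from $C$ to $\tilde C$ completes the proof.
\end{proof}

\subsection{Insulation of the Cells}\label{app:wall}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
Let $u$ be the solution on $(0,1)$, and let $\bar u$ be the solution on an insulated cell with midpoint $x_c$. Define
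\[
b(x)=4m\delta\int_{x_c}^x\frac{x'-x_c}{D(x')}\,dx',\qquad V=e^t\big(4m\delta t+b(x)\big).
\]
Then $V\ge0$ and $V_t-\LL V=V$. On the walls we have $|x'-x_c|\ge1/(4m)$ and $D=\delta^2$, so $b\ge1$ at both ends of the cell.

The difference $\zeta=u-\bar u$ solves $\zeta_t-\LL\zeta=(1-C-u-\bar u)\zeta$, and the coefficient on the right is at most $1$. Also $\zeta=0$ at $t=0$, and $|\zeta|\le1$ everywhere. By comparison, $|\zeta|\le V$.

Outside the walls, \eqref{eq:sizes} gives $b\le4m\delta\,2^T$. The walls have total length $2m\delta$. Hence
\[
|\J-\bar\J|\le T\big(2m\delta+4m\delta e^T(T+2^T)\big)\le1 . \qedhere
\]
\end{proof}

\subsection{Planar Realization}\label{app:thin}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $0=\bar x_0<\dots<\bar x_N=1$ be the breakpoints of $D$, and write $D=\omega_i^2$ on $(\bar x_{i-1},\bar x_i)$. The numbers $\omega_i$ are rational because $d$ is a square. Introduce the coordinate $s(x)=\int_0^xD^{-1/2}$, and put $s_i=s(\bar x_i)$. With $H=4^{-T^2}$, let $\Pi$ be the interior of
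\[
\bigcup_{i=1}^N\,[s_{i-1},s_i]\times[0,H\omega_i].
\]
This polygon has area $H$. Let $U$ solve \eqref{eq:model} on $\Pi$ with diffusivity $1$ and initial condition $u_0(x(s))$. Dilation by $H^{-1/2}$ turns this into a polygon instance with constant diffusivity $1/H$, whose burden is $H^{-1}\int_0^T\!\int_\Pi U$. Its data can be computed in polynomial time.

By construction, each of the quantities
\[
N,\qquad \Theta=\frac{\max_i\omega_i}{\min_i\omega_i},\qquad \max_i\frac{\omega_i}{s_i-s_{i-1}},\qquad E=\int_0^1D\,(u_0')^2dx
\]
is at most $2^{O(T)}$. In particular, each rectangle is longer than it is high.

Regard the solution $u$ of the interval instance as a function of $(s,t)$, and hence as a function on $\Pi$. Its burden is $H^{-1}\int_0^T\!\int_\Pi u$. On each rectangle it satisfies $u_t=u_{ss}+(1-C-u)u$. Integrating by parts on each rectangle gives, for $\varphi\in H^1(\Pi)$,
\[
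\int_\Pi\Big[\big(u_t-(1-C-u)u\big)\varphi+\nabla u\cdot\nabla\varphi\Big]=H\sum_{i=1}^{N-1}f_i(t)\,(\varphi_i^--\varphi_i^+).
\]
Here $f_i=(Du_x)(\bar x_i,t)$ is the flux. The numbers $\varphi_i^-$ and $\varphi_i^+$ are the means of $\varphi$ over the right side of rectangle $i$ and the left side of rectangle $i+1$.

The shorter of these two sides is contained in the longer one, which is a side of a square inside the taller rectangle. The trace and Poincar\'e inequalities on this square are scale invariant. They give
\[
|\varphi_i^--\varphi_i^+|\le K\Theta^{1/2}\|\nabla\varphi\|_{L^2(\Pi)}
\]
with an absolute constant $K$.

The flux vanishes at $x=0$, so $|f_i|\le\|\LL u\|_{L^2(0,1)}$. Testing the interval equation with $-\LL u$ gives
\[
\frac12\frac d{dt}\int_0^1Du_x^2+\|\LL u\|_{L^2}^2=\int_0^1(1-C-2u)Du_x^2\le\int_0^1Du_x^2 .
\]
Hence $\int_0^T\|\LL u\|_{L^2}^2\,dt\le e^{2T}E$, for every dose.

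Now subtract the weak formulations for $U$ and $u$, and test with $\zeta=U-u$. With norms taken in $L^2(\Pi)$,
\[
\frac12\frac d{dt}\|\zeta\|^2+\|\nabla\zeta\|^2\le\|\zeta\|^2+KHN\Theta^{1/2}\|\LL u\|_{L^2(0,1)}\|\nabla\zeta\| .
\]
The inequalities of Young and Gr\"onwall give $\|\zeta(t)\|\le KHNe^{2T}(\Theta E)^{1/2}=2^{O(T)}H$. The two burdens therefore differ by at most
\[
H^{-1}\,T\,H^{1/2}\sup_t\|\zeta(t)\|\le2^{O(T)}H^{1/2}\le1 .
\]
Together with Lemma~\ref{lem:wall}, this proves the claim.
\end{proof}

\subsection{Exponential Solutions}\label{app:profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Write $\Phi=\Phi_\theta$, let $x_+$ be the right end of the cell, and put
\[
W(x)=\frac1{\Phi(x)}\int_x^{x_+}\Phi\,dx' .
\]
Then $-D\Phi'=\theta W\Phi$. In this proof, $T^{O(1)}$ denotes a factor between $T^{-K}$ and $T^K$ for an absolute constant $K$. The logarithm of such a factor is $o(\lambda)$.

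\emph{The reservoir.} Since $\Phi$ is decreasing, $W\le x_+-x$. The integral of $W/D$ is thus at most $\frac12$ over the right wall and at most $\frac12$ over the reservoir. So $\log\Phi$ varies by at most $\theta\le2$ on their union. At the left end of the reservoir it follows that $e^{-2}/(2m)\le W\le1/m$.

We treat the horns from right to left, with the convention $\sigma_{k_{q+1}}=\sigma_*$. On horn $j$ we use $r$ as the variable, so that
\begin{equation}\label{eq:riccati}
\partial_r\log\Phi=\frac{\theta W}D,\qquad \partial_rW=1-\frac{\theta W^2}D .
\end{equation}
The induction hypothesis is that the value $W_0$ of $W$ at $r=0$ satisfies
\begin{equation}\label{eq:induction}
W_0=T^{O(1)}\,b_j\,\sigma_{k_j}/\sigma_{k_{j+1}} .
\end{equation}
This holds for $j=q$, because $b_q\sigma_{k_q}/\sigma_*=1$.

\emph{The neck.} Put $\omega=(\theta/d)^{1/2}\in[1/T,1]$. For $0\le r\le b_j$,
\[
\Phi(r)=\Phi(0)\Big[\cosh\frac{\omega r}{b_j}+\frac{\omega W_0}{b_j}\sinh\frac{\omega r}{b_j}\Big].
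\]
Using \eqref{eq:induction} and $\sigma_{k_j}\ge\sigma_{k_{j+1}}$, we obtain
\begin{equation}\label{eq:neck}
\frac{\Phi(b_j)}{\Phi(0)}=T^{O(1)}\frac{\sigma_{k_j}}{\sigma_{k_{j+1}}},\qquad W(b_j)\le\frac{b_j}\omega\coth\omega\le\frac{2d\,b_j}\theta .
\end{equation}

\emph{The shells.} Since $D\ge dr^2$, the function $(1-\theta/d)r$ is a subsolution of the second equation in \eqref{eq:riccati} on the whole horn, and it starts below $W_0$. Also $\partial_rW\le1$. Hence
\begin{equation}\label{eq:W}
\Big(1-\frac\theta d\Big)r\le W(r)\le r+\frac{2d\,b_j}\theta\qquad(b_j\le r\le\ell_j).
\end{equation}
Insert these bounds in the first equation of \eqref{eq:riccati}, and use $\int_{b_j}^{\ell_j}2d\,b_j/D\,dr\le2$. For any two points $x<x'$ in the closed shells of horn $j$, this gives
\begin{equation}\label{eq:shells}
\Big|\log\frac{\Phi(x)}{\Phi(x')}-\theta\big(h(x')-h(x)\big)\Big|\le2+\frac{\theta^2}d\,2n\tau\le2+\frac\lambda n .
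\end{equation}
Because $2^{N_j}\ge2T^2\ge2d/\theta$, the bounds \eqref{eq:W} also give $\ell_j/2\le W(\ell_j)\le2\ell_j$. If $j>1$, then $\ell_j=b_{j-1}\sigma_{k_{j-1}}/\sigma_{k_j}$, so this is \eqref{eq:induction} for horn $j-1$.

Starting from $\Phi(x_0)=\sigma_{k_1}$ and combining \eqref{eq:neck} and \eqref{eq:shells} over the at most two horns, we obtain \eqref{eq:profile}. This also proves \eqref{eq:ratio} outside the necks.

Finally, the Wronskian $D(\Phi_\theta'\Phi_1-\Phi_\theta\Phi_1')$ vanishes at $x_+$ and has derivative $(\theta-1)\Phi_\theta\Phi_1$. It therefore has constant sign, and $\Phi_\theta/\Phi_1$ is monotone. On a neck $h$ is constant and \eqref{eq:ratio} holds at both ends, so \eqref{eq:ratio} holds throughout the neck.
\end{proof}

\end{document}
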